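# Upper and Lower Bounds on the Number of Rounds for Learning Finite Unions of Linear Term Trees from Queries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A linear term tree is a rooted tree pattern whose variables can be replaced independently by trees. Matsumoto et al. learn a union of $m$ ordered linear term trees over an infinite set of edge labels with $m+1$ *Equivalence* queries and $2mn^2$ *Restricted Subset* queries, where $n$ bounds the size of counterexamples. We ask how much of this dialogue has to be sequential. If $p$ queries may be asked per round, every learner needs $\Omega(m+mn/p)$ rounds. We give a zero-error randomized polynomial time learner whose expected number of rounds is within a factor $O(\log^3(mn))$ of this bound for every $p$. We then prove that this speed-up depends on the order of children. Unions of unordered linear term trees are also learnable in polynomial time, but for $m\ge\sqrt n$ every randomized polynomial time learner needs $\Omega(mn^{1/6}/\log^{2/3}(mn))$ rounds. The lower bounds use no complexity assumption.

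***key words:*** *exact learning, parallel queries, lower bound, finite union of tree pattern languages*

## 1. Introduction

Tree patterns describe what a collection of tree-structured documents has in common, and query learning [2] obtains such patterns from an oracle. If the oracle is an experiment or a test program, it may be able to answer many queries at once. The waiting time then depends on the number of batches of queries, which we call *rounds*.

A *linear term tree* is a tree pattern in which variables may stand in place of any edges, including internal ones. Matsumoto, Shoudai, Uchida, Miyahara and Suzuki [9] showed that, over an infinite set of edge labels, a union of $m$ ordered linear term trees is learnable with $m+1$ *Equivalence* queries and $2mn^2$ *Restricted Subset* queries. Here $n$ bounds the size of counterexamples.

Their learner generalizes each counterexample one small step at a time. Even if all candidates for a step are tested together, it takes $\Theta(mn)$ rounds in the worst case. The steps cannot simply be made simultaneously. For example, let the target be a root with three leaves, attached by a variable, an edge labeled $a$, and a variable. In a large star with all edges labeled $a$, any one edge can be turned into a variable, but not all of them together.

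In this paper, we determine the number of rounds up to a polylogarithmic factor. With $p$ queries per round, $\Omega(m+mn/p)$ rounds are necessary, and $O((m+mn/p)\log^3(mn))$ expected rounds suffice. Thus the factor $m$ cannot be reduced, whereas the factor $n$ can be made polylogarithmic with a nearly linear number of queries.

The idea of the learner is as follows. It builds two generalizations of the current tree along a balanced decomposition, and chooses one by a coin flip. If changes on the two sides of a cut cannot be combined, they leave disjoint sets of ways for a target pattern to cross that cut. Each coin flip therefore halves, in expectation, a suitable count of such crossings.

We then show that this improvement does not extend to unordered trees, although polynomial time learnability does. For unordered targets of degree at most $d\le\min\{m,\sqrt n\}$, every randomized polynomial time learner needs $\Omega(md^{1/3}/\log^{2/3}(mn))$ rounds. Our learner uses $O(md\log^3(mn))$ expected rounds on these targets. In the hard targets, a few patterns make certain queries useless, and each remaining pattern then has to be uncovered level by level.

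As previous work, unions of first-order tree patterns and of gapped tree patterns were learned in [3] and [4], and unordered tree patterns were studied in [1], [10]. Bshouty [6] proved lower bounds for learning Boolean formulas in parallel, and Balcázar et al. [5] gave an optimal parallel learner for finite automata. We know of no published study of rounds for unions of term trees.

The closest work is that of Karp, Upfal and Wigderson [7]. They find a maximal independent set of any independence system on $N$ elements in $O(\sqrt N)$ expected rounds of polynomially many queries. Combined with our Lemmas 3 and 4, this gives $O(m\sqrt n)$ rounds. They also show that, up to logarithmic factors, $N^{1/3}$ rounds are necessary in general. Our unordered lower bound borrows their hidden partition with graded thresholds. The additional difficulties are that a learner may query arbitrary trees and that it receives counterexamples. Our ordered lower bound uses standard arguments in the style of [2], [3], [6], [8]. What is new there is that it can nearly be attained.

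Section 2 fixes the definitions and the learning model. Section 3 presents the learner, and Sect. 4 proves the lower bounds.

## 2. Preliminaries

Logarithms are to base 2, and $[N]=\{1,\dots,N\}$. The set $\Lambda$ of edge labels is infinite throughout.

### 2.1 Term Trees and Embeddings

**Definition 1:** A *term tree* is a rooted tree in which every non-root vertex is joined to its parent by its *link*. A link is either an *edge*, labeled by an element of $\Lambda$, or a *variable*. All our term trees are linear, that is, their variables are distinct, so we omit variable names. A term tree is *ordered* if the children of each vertex are totally ordered, and *unordered* otherwise. Its *size* is its number of vertices, and its *degree* is the largest number of children of a vertex. It is *ground* if it has no variable.

A *substitution* replaces each variable, joining $u$ to a child $u'$, by a term tree with at least two vertices. The root of that tree is identified with $u$, and a chosen leaf with $u'$. In the ordered case, the children of the inserted root take the place of $u'$ among the children of $u$.

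We write $g\preceq t$ if a substitution turns $t$ into $g$, up to isomorphism. This relation is transitive. The language $L(t)$ consists of the ground trees $g\preceq t$, and $L(S)=\bigcup_{t\in S}L(t)$. Statements that do not mention order hold in both cases.

**Definition 2:** An *embedding* of $t$ into $g$ is a map $\varphi$ from the vertices of $t$ to those of $g$ that sends root to root and satisfies the following. Let $u$ have children $u_1,\dots,u_k$ ($k\ge0$), and let $\varphi(u)$ have children $v_1,\dots,v_l$. Then there are distinct indices $i_1,\dots,i_k$ such that:

- **(E1)** $\varphi(u_j)$ is $v_{i_j}$ or a descendant of it. If the link of $u_j$ is an edge, then $\varphi(u_j)=v_{i_j}$, and the link of $v_{i_j}$ is an edge with the same label.
- **(E2), ordered case.** With $i_0=0$ and $i_{k+1}=l+1$, the indices increase. For $0\le j\le k$ we have $i_{j+1}=i_j+1$, unless $u_j$ or $u_{j+1}$ exists and its link is a variable.
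- **(E2), unordered case.** We have $k=l$, unless the link of some $u_j$ is a variable.

An embedding is injective, maps leaves to leaves, and preserves lowest common ancestors. In particular, it preserves the ancestor relation in both directions.

**Lemma 1:** We have $g\preceq t$ if and only if $t$ embeds into $g$.

*Proof.* After a substitution, the children of $u$ form one group for each $u_j$. The groups are consecutive in the ordered case, and the group of an edge has one member. Let $v_{i_j}$ be the member of group $j$ that equals $u_j$ or lies above it. Then the identity map is an embedding.

Conversely, (E2) lets us divide the children of $\varphi(u)$ into such groups, with $v_{i_j}$ in group $j$. For a variable above $u_j$, take $\varphi(u)$, group $j$ and the descendants of that group, and delete the proper descendants of $\varphi(u_j)$. Substitute this tree, with chosen leaf $\varphi(u_j)$. By induction from the leaves, the subtree at $u$ becomes the subtree at $\varphi(u)$. □

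The ordered case of the next lemma is the compactness lemma of [9].

**Lemma 2:** For a finite set $S$, we have $L(g)\subseteq L(S)$ if and only if some $t\in S$ embeds into $g$.

*Proof.* The "if" part follows from Lemma 1 and transitivity. For the converse, replace the variables of $g$ by edges with a label that does not occur in $S$. Some $t\in S$ embeds into the resulting tree, and the same map embeds $t$ into $g$. □

### 2.2 Learning Model

The *target* $\mathcal T_*$ is a set of at most $m$ term trees, where $m\ge1$. Both kinds of query take a finite set $S$ of term trees.

1. A *Restricted Subset* query returns whether $L(S)\subseteq L(\mathcal T_*)$. A *Membership* query is the special case of one ground tree.
2. An *Equivalence* query returns "yes" if $L(S)=L(\mathcal T_*)$. Otherwise it returns a *counterexample* from the symmetric difference, chosen by the teacher.

In one *round*, the learner submits finitely many queries and then receives all the answers. An output $S$ is *correct* if $L(S)=L(\mathcal T_*)$. Learners may be randomized.

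A learner *needs $R$ rounds for $(m,n)$* if there are a target of at most $m$ term trees of size at most $n$ and a teacher with the following property. With probability at least $1/2$, the learner receives no counterexample larger than $n$ in rounds numbered less than $R$, and gives no correct output after fewer than $R$ rounds.

## 3. Learning Finite Unions in Few Rounds

The learner is shown in Fig. 1. Its notation and its procedure SHRINK are defined below. It does not need to know $m$, $n$ or the degree of the target.

**Theorem 1:** The algorithm LEARN_IN_ROUNDS always identifies the target in polynomial time with at most $m+1$ *Equivalence* queries. If the counterexamples have size at most $n$, where $n\ge2$, it uses $O(m\lambda\log n)$ rounds and $O(mn\lambda)$ *Restricted Subset* queries in expectation. Here

- $\lambda=\log m+\log^2 n$ for ordered targets, and
- $\lambda=\log m+(d+\log n)\log n$ for unordered targets of degree at most $d$.

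```
Algorithm LEARN_IN_ROUNDS
1  S := ∅;
2  while the Equivalence query for S returns a counterexample g do
3      for τ := 1 to 3 do g := g[SHRINK(g, τ)];
4      S := S ∪ {g};
5  output S;
```
**Fig. 1** The learning algorithm.

First, we reduce the treatment of a counterexample to three searches for a minimal set. A *witness* of $g$ is a pair $(t,\varphi)$, where $t\in\mathcal T_*$ and $\varphi$ embeds $t$ into $g$.

**Definition 3:** For each stage $\tau$ we define a vertex set $U_\tau(g)$, and a term tree $g[X]$ for $X\subseteq U_\tau(g)$.

1. $U_1(g)$ consists of the vertices whose link is an edge. To obtain $g[X]$, turn the links of the vertices in $U_1(g)\setminus X$ into variables.
2. $U_2(g)$ consists of the leaves. To obtain $g[X]$, keep only the members of $X$ and their ancestors.
3. $U_3(g)$ consists of the non-root vertices with one child whose two incident links are variables. To obtain $g[X]$, remove each vertex of $U_3(g)\setminus X$ and merge its two variables.

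In stage 1, the *support* of $(t,\varphi)$ is $\varphi(U_1(t))$. In stages 2 and 3, it is the set of members of $U_\tau(g)$ in the image of $\varphi$. A set $X$ is *sufficient* if it contains the support of a witness of $g$.

A *run* at a vertex $v$ is a maximal nonempty set of consecutive children of $v$ whose links are variables. In the unordered case, all such children form one run. In stage 2, we call $X$ *admissible* if $X\neq\emptyset$, every edge of $g$ is kept in $g[X]$, and every run at a kept vertex has a kept member. In stages 1 and 3, every set is admissible.

**Lemma 3:** If $\tau=2$, assume that $\varphi(U_1(t))=U_1(g)$ for every witness $(t,\varphi)$ of $g$. Then, in each stage:

(i) Every sufficient set is admissible.

(ii) For admissible $X$, the witnesses of $g[X]$ are exactly the witnesses of $g$ with support in $X$.

*Proof.* In stage 1, only the requirement on edges in (E1) changes. It holds in $g[X]$ exactly when it holds in $g$ and the support lies in $X$. In stage 3, the remaining vertices keep their ancestor relation, and the number, order and types of the links to their children. No edge is affected. This proves the lemma for these two stages.

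Consider stage 2. For (i), let $X$ contain the support of $(t,\varphi)$. All images of $\varphi$ are kept, and hence so are all edges of $g$. Take a run at a kept vertex $v$. If the run contains all children of $v$, one of them is kept. Otherwise $v$ has children attached by edges. By the assumption, $v=\varphi(u)$ for some $u$, and all these children are images of children of $u$ attached by edges. By (E2), the run contains some $v_{i_j}$, which is kept.

For (ii), the deletions only remove vertices that have no image at or below them, so a witness with support in $X$ still satisfies (E1) and (E2). Conversely, take an embedding into $g[X]$. Its leaves are mapped into $X$, and (E1) holds in $g$. By admissibility, a deleted child of a kept vertex belongs to a run with a kept member. In the ordered case, restoring it cannot separate two adjacent edges, or separate an edge from an end of the list of children. In the unordered case, it cannot add a child to a vertex that has no variable to a child. No leaf gains a child. Thus (E2) holds in $g$. □

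By Lemmas 2 and 3, testing whether $X$ is sufficient costs at most one query. The learner checks admissibility itself and then asks a *Restricted Subset* query for $\{g[X]\}$.

**Lemma 4:** Let $g_0\in L(\mathcal T_*)$. For $\tau=1,2,3$, let $X_\tau$ be a minimal sufficient set for $g_{\tau-1}$ in stage $\tau$, and put $g_\tau=g_{\tau-1}[X_\tau]$. Then $g_3$ is isomorphic to some $t\in\mathcal T_*$ with $g_0\in L(t)$.

*Proof.* By Lemma 3 and minimality, $g_\tau$ has a witness, and each of its witnesses is a witness of $g_{\tau-1}$ with support exactly $X_\tau$. For $\tau=1$, this gives the assumption needed for $\tau=2$.

A witness $(t,\varphi)$ of $g_3$ is therefore a witness of $g_2$, $g_1$ and $g_0$. Its image contains the root, all leaves, both ends of every edge of $g_3$, and $X_3$. Since lowest common ancestors are preserved, the image also contains every vertex with two or more children. These are all the vertices of $g_3$. Hence $\varphi$ is bijective. It also maps the edges of $t$ onto the edges of $g_3$, so it is an isomorphism. □

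Second, we show how to combine two witnesses, by a cut-and-paste argument of the kind used for automata. Fix $g$ of size at most $n$. If $g$ is unordered, order its children arbitrarily for the following definitions.

For a non-root vertex $v$ with parent $q$, let $F(v)$ consist of $v$, its later siblings, and all their descendants. The *state* of an embedding $\varphi$ at $v$ is the pair
$$\bigl(\varphi^{-1}(F(v)),\ \varphi^{-1}(\{q\})\bigr).$$

**Lemma 5:** The embeddings of a fixed $t$ into $g$ have at most $w$ different states at $v$, where $w=3n$ in the ordered case, and $w=(2^d+1)n$ in the unordered case if $t$ has degree at most $d$.

*Proof.* If an embedding exists, $t$ has at most $n$ vertices. Put $P=\varphi^{-1}(F(v))$.

If $q=\varphi(u)$, then $P$ is a union of subtrees rooted at children of $u$. In the ordered case these children form a suffix of the list, which gives at most $2n$ states over all $u$. In the unordered case there are at most $2^dn$.

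If $q$ is not an image, then $P$ is closed under descendants and lowest common ancestors. So it is empty or is the subtree of a non-root vertex. This gives at most $n$ further states. □

**Lemma 6:** Let $(t,\varphi)$ and $(t,\psi)$ be witnesses with the same state at $v$, and with supports $Y$ and $Z$. Then some witness has support $(Y\cap F(v))\cup(Z\setminus F(v))$.

*Proof.* Let $P$ be the common preimage of $F(v)$. It is closed under descendants and does not contain the root. Let $\chi$ agree with $\varphi$ on $P$ and with $\psi$ elsewhere. It suffices to check (E1) and (E2) for $\chi$ at a vertex $u\notin P$ with a child in $P$, since at every other vertex the conditions are those of $\varphi$ or of $\psi$. The vertex $\psi(u)$ is $q$ or a proper ancestor of $q$.

Suppose it is a proper ancestor. Then $F(v)$ lies strictly below one child of $\psi(u)$. So only one child of $u$ is in $P$, and its link is a variable. The indices used by $\psi$ also work for $\chi$.

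Suppose $\psi(u)=q$. Then $\varphi(u)=q$ too. Let $v$ be child number $r$ of $q$. Under either map, a child of $u$ is in $P$ exactly when its index is at least $r$. Use the indices of $\varphi$ for these children and those of $\psi$ for the others. They are distinct and satisfy (E1). The unordered condition (E2) depends only on $u$ and $q$.

In the ordered case the indices increase, and only one consecutive pair, $i_j<r\le i_{j+1}$, mixes the two maps. If (E2) requires this pair to be adjacent, then both maps have $i_j=r-1$ and $i_{j+1}=r$. So $\chi$ satisfies the requirement. □

Third, we decompose $g$. Join each non-root vertex $v$ to its preceding sibling, or to its parent if it has no preceding sibling. This gives an auxiliary tree on the vertex set $V$ of $g$, in which each vertex has at most three neighbors. Removing the connection made for $v$ separates $F(v)$ from the rest.

In a connected piece of this tree with $s\ge2$ vertices, some connection leaves at most $(2s+1)/3$ vertices on each side: take the one from a centroid to its largest branch. Starting from $V$, split in this way until single vertices remain, and call all the resulting sets *blocks*. The hierarchy has depth $h=O(\log n)$. Each block $B$ with more than one vertex has a *cut vertex* $v$ and two halves, $B'=B\cap F(v)$ and $B''=B\setminus F(v)$.

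A vertex $i$ is *free* in a sufficient set $X$ if $i\in X$ and $X\setminus\{i\}$ is sufficient. A sufficient set with no free vertex is minimal. The procedure SHRINK is given in Fig. 2.

```
Procedure SHRINK(g, τ)
1   X := U_τ(g);
2   loop
3       in one round, find the vertices that are free in X;
4       if there is none then return X;
5       foreach block B = {i} do
6           D(B,0) := D(B,1) := ({i} if i is free, else ∅);
7       for depth := h−1 downto 0 do, in one round,
8           foreach block B of this depth with halves B', B'' do
9               test X \ (D(B',b) ∪ D(B'',b)) for b = 0, 1;
10              if both sets are sufficient then
11                  D(B,b) := D(B',b) ∪ D(B'',b) for b = 0, 1
12              else, for one b whose test failed,
13                  D(B,0) := D(B',b);  D(B,1) := D(B'',b);
14      choose b ∈ {0,1} uniformly at random;
15      X := X \ D(V,b);
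```
**Fig. 2** Finding a minimal sufficient set.

**Lemma 7:** If $g$ has a witness, SHRINK returns a minimal sufficient set after at most $n$ updates of $X$. The expected number of updates is at most $\log(nmw^h)+3$.

*Proof.* For a vertex $i$, the *$i$-signature* of a witness $(t,\varphi)$ consists of $t$ and the states of $\varphi$ at the cut vertices of the blocks containing $i$. By Lemma 5, there are at most $mw^h$ such signatures.

Let $X$ be sufficient. If $i$ is free in $X$, let $\Phi_i(X)$ be the number of $i$-signatures of witnesses with support in $X$. Otherwise let $\Phi_i(X)=0$. A vertex free in a sufficient subset of $X$ is free in $X$. Hence $\Phi_i$ does not increase when $X$ shrinks to a sufficient subset.

By construction, $D(B,b)\subseteq B$, and $X\setminus D(B,b)$ is sufficient. We claim that for every block $B$ and every $i\in B$,
$$\Phi_i(X\setminus D(B,0))+\Phi_i(X\setminus D(B,1))\le\Phi_i(X).\tag{1}$$
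If $i$ is not free in $X$, all terms vanish. So assume that it is free, and use induction on $B$.

For $B=\{i\}$, the left side is zero. If line 11 is executed, (1) follows by monotonicity from (1) for the half containing $i$.

Suppose line 13 is executed, and let $v$ be the cut vertex of $B$. Then $D(B,0)$ lies inside $F(v)$, and $D(B,1)$ lies outside. Suppose that a witness with support in $X\setminus D(B,0)$ and a witness with support in $X\setminus D(B,1)$ have the same $i$-signature. They have the same pattern and the same state at $v$. By Lemma 6, the set $X\setminus(D(B,0)\cup D(B,1))$ is sufficient, although its test failed. So the two sets of signatures are disjoint, and (1) follows.

Put $\Phi=\sum_i\Phi_i$. By (1) for $B=V$, an update multiplies $\Phi$ by at most $1/2$ in expectation. Initially $\Phi\le nmw^h$, and $\Phi\ge1$ as long as a free vertex exists. More than $r$ updates therefore occur with probability at most $\min\{1,nmw^h2^{-r}\}$. Summing over $r\ge0$ gives the expected bound.

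Finally, if $B$ contains a free vertex, both $D(B,0)$ and $D(B,1)$ are nonempty. For lines 6 and 11 this follows by induction. In line 13, the test could not have failed if either set were empty. So each update removes a vertex. □

*Proof of Theorem 1.* We maintain $S\subseteq\mathcal T_*$. Each counterexample then lies in $L(\mathcal T_*)\setminus L(S)$. By Lemmas 4 and 7, line 4 of Fig. 1 adds a member of $\mathcal T_*$ whose language contains that counterexample. This member is new, so there are at most $m$ iterations.

A pass through the loop of SHRINK takes polynomial time, at most $h+1$ rounds and at most $3n$ queries. There are at most $3m$ calls. Lemma 7 applies to each call whatever happened before it, and $\log(nmw^h)=O(\lambda)$. □

A round of $q$ queries can be split into $\lceil q/p\rceil$ rounds of at most $p$ queries. This gives the following.

**Corollary 1:** With at most $p$ queries per round, ordered targets are learnable in $O((m+mn/p)\log^3(mn))$ expected rounds.

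## 4. Hardness Results on the Number of Rounds

In Lemma 8 and Theorem 3, we prescribe answers by a rule and compute probabilities in the prescribed dialogue. The teacher follows the rule whenever its answer is legal. The real and prescribed dialogues thus agree as long as all prescribed answers are legal.

### 4.1 Ordered Term Trees

**Lemma 8:** In both the ordered and the unordered case, every learner needs $m$ rounds for $(m,2)$.

*Proof.* Fix a label $\circ$. The target consists of trees $e_1,\dots,e_m$, where $e_r$ is a single edge labeled $\kappa_r$. In round $r$, answer *Restricted Subset* queries as if the target were $\{e_1,\dots,e_{r-1}\}$. To an *Equivalence* query $S$, return $e_r$ if $e_r\notin L(S)$. Otherwise return the single edge labeled $\circ$.

Once $\kappa_1,\dots,\kappa_{r-1}$ are fixed, the labels used in the queries of rounds $1,\dots,r$, or in an earlier output, form a random finite set. Along any sequence of distinct labels, the probability of belonging to this set tends to zero. Choose a new label $\kappa_r\ne\circ$ for which it is at most $1/(2m)$.

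With probability at least $1/2$, no $\kappa_r$ belongs to its set. Then the answers to *Restricted Subset* queries are legal. If $e_r\in L(S)$ in round $r$, then $S$ contains the tree consisting of one variable, so the counterexamples are legal too. An output after fewer than $m$ rounds does not contain $\kappa_m$ and is incorrect. □

**Lemma 9:** For $n\ge3$, every learner for ordered targets that asks at most $p$ queries per round needs $m(n-2)/(8p)$ rounds for $(m,n)$.

*Proof.* Fix distinct labels $a,\circ,\kappa_1,\dots,\kappa_m$, and put $\eta=m(n-2)$. Target tree number $s$ is a star with an edge labeled $\kappa_s$ followed by $n-2$ links. Each of these is independently an edge labeled $a$ or a variable, with equal probability.

Let $x_{s,i}$ be the ground star with first label $\kappa_s$, label $\circ$ on the $i$th further link, and label $a$ elsewhere. It is in the target language exactly when the corresponding link is a variable. Number these $\eta$ test trees. The teacher answers an *Equivalence* query with the first misclassified test tree, if there is one.

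Fix the learner's coins and put $q=\lfloor\eta/8\rfloor$. Call a target *found* if, within $q$ queries, an *Equivalence* query or the output classifies all test trees correctly. We encode the dialogue up to this point, taking the queries one by one.

A counterexample with index $i$ discloses the classification of the first $i$ test trees. If a later hypothesis errs on the disclosed prefix, its answer is already determined. Otherwise its counterexample has a new largest index. So a found target is determined by at most $q$ yes/no answers and a set of at most $q$ indices.

For $q\ge1$, the number of found targets is therefore at most
$$2^q\sum_{i\le q}\binom{\eta}{i}\le(2e\eta/q)^q\le(16e)^{\eta/8}\le2^{\eta-1}.$$
For $q=0$ it is at most $1\le2^{\eta-1}$. By averaging, some target is found with probability at most $1/2$. Until it is found, all counterexamples have size $n$. □

Lemmas 8 and 9 give the following.

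**Theorem 2:** For $n\ge3$, every learner for ordered targets that asks at most $p$ queries per round needs $\Omega(m+mn/p)$ rounds for $(m,n)$. Hence Corollary 1 is optimal within a factor $O(\log^3(mn))$ for every $p$.

### 4.2 Unordered Term Trees

Let $c\ge16$ be an integer and $J\ge2$ an even integer. Put
$$k=cJ,\qquad \Delta=17cJ,\qquad N=8kJ\Delta=136c^2J^3,$$
$$\theta_j=3\Delta(J+1-j)\qquad(1\le j\le J).$$
We use distinct labels $\#,\circ,a_1,\dots,a_N$, and further labels called *keys*. For a term tree $g$, let $g^\circ$ be obtained by replacing each variable by an edge labeled $\circ$. This label will not occur in the target. So a target tree embeds into $g^\circ$ exactly when it embeds into $g$.

**Definition 4:** For $A\subseteq[N]$, an *$A$-branch* is an edge labeled $\#$ from the root to a vertex with $N+1$ leaf children. These leaves are attached by one edge labeled $a_z$ for each $z\notin A$, and by $|A|+1$ variables.

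For $r\le N+1$, the root of $\langle A_1,\dots,A_r\rangle$ has an $A_i$-branch for each $i$, and $N+2-r$ leaves attached by variables. For $r\le N$, the tree $\langle\kappa;A_1,\dots,A_r\rangle$ is obtained by replacing one of these variables at the root by an edge labeled with the key $\kappa$.

All these trees have size at most $(N+2)^2$ and degree at most $N+2$.

A *bag* of an arbitrary term tree $g$ is a child $v$ of the root that is attached by an edge labeled $\#$ and has at least $N+1$ children. Its *missing set* $M(v)$ consists of those $z\in[N]$ for which $v$ has no leaf child attached by an edge labeled $a_z$.

By Definition 2, $\langle A_1,\dots,A_r\rangle$ embeds into $g$ if and only if the root of $g$ has at least $N+2$ children and there are distinct bags $v_1,\dots,v_r$ with $M(v_i)\subseteq A_i$. For the version with a key, the root must also have a leaf child attached by an edge labeled $\kappa$.

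The target contains the following $N+2$ trees, which we call *masks*:

- the tree $\langle\emptyset\rangle$;
- the tree $\langle\{z\},\{z\}\rangle$ for each $z\in[N]$;
- the tree $\langle[N],\dots,[N]\rangle$ with $N+1$ branches.

Call $g$ *tame* if its root has at least $N+2$ children and no mask embeds into it. A tame tree has at most $N$ bags. Their missing sets are nonempty, and no singleton occurs twice among them. Let $\mathrm{cnt}(g,A)$ be the number of bags $v$ with $M(v)\subseteq A$. In a tame tree, disjoint sets $A$ count disjoint sets of bags.

The other target trees are random. Take $k$ *parts*, arranged in $J$ *levels* of $c$ parts each. Independently put each $z\in[N]$ into a uniformly chosen part with probability $1/2$, and into no part otherwise. The *hidden tree* with key $\kappa$ is $\langle\kappa;\dots\rangle$, where each part of level $j$ is listed $\theta_j$ times. It has at most $k\theta_1\le N$ branches.

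We use the Chernoff bound $\Pr[|Y-\mu|\ge\Delta]\le2\exp(-\Delta^2/(2\mu+\Delta))$ for a binomial variable $Y$ with mean $\mu$. With our parameters, it gives
$$\Pr[|Y-\mu|\ge\Delta]\le2e^{-c}\qquad\text{if }\mu\le8J\Delta.\tag{2}$$

The next lemma says that a query chosen without knowledge of level $j$ is unlikely to depend on any later level.

**Lemma 10:** Fix $j<J$, the parts of levels below $j$, and a tame tree $g$. With conditional probability at least $1-3k2^{-c}$, the following holds:

$(*)$ If $\mathrm{cnt}(g,A)\ge\theta_j$ for all parts $A$ of level $j$, then $\mathrm{cnt}(g,A')>\theta_{j+1}$ for all parts $A'$ of levels above $j$.

*Proof.* The elements outside the fixed parts remain independent. Each lies in any given remaining part with probability $\rho=1/(2k-(j-1)c)\le1/k$.

For a remaining part $A$, write $\mathrm{cnt}(g,A)=Y(A)+Z(A)$. Here $Y(A)$ counts bags whose missing set is a singleton, and $Z(A)$ counts the others.

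Since the singletons are distinct, all $Y(A)$ are binomial with a common mean $\mu\le N/k=8J\Delta$. By (2), except with probability $2ke^{-c}$, they all satisfy $|Y(A)-\mu|<\Delta$.

Now choose, for each of the $c$ parts $A$ of level $j$, a bag $v_A$ with $|M(v_A)|\ge2$. There are at most $N^c$ choices. The inclusions $M(v_A)\subseteq A$ can all hold only if these missing sets are disjoint and avoid the fixed parts. They then prescribe the parts of at least $2c$ distinct elements. Thus $\mathbb E\prod_A Z(A)\le(N\rho^2)^c$. By Markov's inequality,
$$\Pr[Z(A)\ge\Delta\text{ for all $A$ of level }j]\le\Bigl(\frac{N}{k^2\Delta}\Bigr)^c=\Bigl(\frac8c\Bigr)^c\le2^{-c}.$$

Outside these two exceptional events, some part $A$ of level $j$ has $\mathrm{cnt}(g,A)<\mu+2\Delta$. The premise of $(*)$ then gives $\mu>\theta_j-2\Delta$. Every later part $A'$ satisfies
$$\mathrm{cnt}(g,A')\ge Y(A')>\mu-\Delta>\theta_j-3\Delta=\theta_{j+1}.\qquad\square$$

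**Theorem 3:** Let $n\ge2$ and $m,d,Q\ge1$. Consider a learner for unordered targets whose queries have total size at most $Q$ in each round, as long as no counterexample is larger than $n$. Even on targets of degree at most $d$, it needs
$$\frac{m}{600}\left(\frac{\min\{m,d,\sqrt n\}}{\log^2(mnQ)}\right)^{1/3}$$
rounds for $(m,n)$. Its computation time may be unlimited.

*Proof.* Put $\nu=\min\{m,d,\sqrt n\}$ and $\ell=\lfloor(\nu/\log^2(mnQ))^{1/3}/300\rfloor$. If $\ell=0$, Lemma 8 suffices. Otherwise it is enough to prove that $m\ell$ rounds are needed.

Take $J=4\ell$ and $c=16+\lceil\log(mnQ)\rceil$. Since $c\le18\log(mnQ)$, we have
$$N+2\le272\cdot64\,c^2\ell^3\le\nu/4.$$
So all trees of Definition 4 have size at most $n$ and degree at most $d$.

Put $m'=m-N-2$ and $R=(m'-1)J/2$, so that $R\ge m\ell$. The target consists of the masks and independent hidden trees $t_1,\dots,t_{m'}$. The key $\kappa_s$ of $t_s$ is uniform in a set of $K=8(RQ+1)$ labels. These sets are disjoint for different $s$.

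*The prescribed answers.* Index the first $R$ rounds, in lexicographic order, by pairs $(s,j)$ with $1\le s<m'$ and $j\in\{1,3,\dots,J-1\}$. For round $(s,j)$ we define two trees.

- The tree $t_{s,j}$ is defined like $t_s$, but lists only the parts of levels at most $j$.
- Let $A^*$ be the first part of level $j+1$ of $t_s$. Obtain $W$ from $[N]$ by deleting all elements of $A^*$ except its $\theta_{j+1}$ smallest ones. Put $T_{s,j}=\langle\kappa_s;(\{z\})_{z\in W}\rangle^\circ$.

Answer a *Restricted Subset* query as if the target consisted of the masks, $t_1,\dots,t_{s-1}$ and $t_{s,j}$. To an *Equivalence* query $S$, return $T_{s,j}$ if it is not in $L(S)$. Otherwise return $f^\circ$ for the first $f\in S$ that embeds into $T_{s,j}$. Both trees have size at most $n$. We stop the prescribed dialogue if the learner exceeds the bound $Q$, which can happen only after an illegal answer.

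The queries of round $(s,j)$ depend only on the learner's coins, the earlier hidden trees, $\kappa_s$, and the levels of $t_s$ below $j$. Consider the following events.

(a) Every part of every hidden tree has at least $\theta_1$ elements.

(b) In every round $(s,j)$, each tame tree in a query satisfies $(*)$ for $t_s$ and $j$.

(c) In every round $(s,j)$, no query contains a key $\kappa_{s'}$ with $s'>s$.

A part has expected size $4J\Delta$, and $\theta_1=3J\Delta$. By (2) and Lemma 10, the probability that (a) or (b) fails is at most
$$2kme^{-c}+3kRQ2^{-c}\le5kJmQ2^{-c}\le5\cdot2^{-16},$$
where we used $kJ\le n$. Event (c) fails with probability at most $RQ/K$.

*The answers are legal under (a)–(c).* Let $g$ occur in a *Restricted Subset* query of round $(s,j)$. Suppose that no mask and no earlier hidden tree embeds into $g$. By (c), no later hidden tree does. If $t_s$ embeds into $g$, so does $t_{s,j}$. Conversely, if $t_{s,j}$ embeds, then $g$ is tame, and by (b) it has enough bags for every later part. Different parts count different bags, so $t_s$ embeds. By Lemma 2, the answer is legal.

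Next consider an *Equivalence* query. By (a), $t_s$ embeds into $T_{s,j}$, so the first kind of answer is legal. No other target tree embeds into $T_{s,j}$, since this tree is tame and has only the key $\kappa_s$.

For the second kind of answer, suppose that a target tree embeds into $f$. Since $f$ embeds into $T_{s,j}$, transitivity shows that this target tree is $t_s$ and that $f$ is tame. By (b), $\mathrm{cnt}(f,A^*)>\theta_{j+1}$. Hence $\langle A^*,\dots,A^*\rangle$ with $\theta_{j+1}+1$ branches embeds into $f$, and so into $T_{s,j}$. This is impossible, because $\mathrm{cnt}(T_{s,j},A^*)=\theta_{j+1}$. Therefore $f^\circ\in L(S)\setminus L(\mathcal T_*)$.

*The output.* An output after at most $R$ prescribed rounds is independent of the last key $\kappa_{m'}$. Under (a), the tree $\langle\kappa;\{1\},\dots,\{N\}\rangle^\circ$ is in the target language exactly when $\kappa$ is one of the chosen keys. So different values of $\kappa_{m'}$ give different languages. The probability that (a) holds and the output is correct is thus at most $1/K$.

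Altogether, with probability at least $1-5\cdot2^{-16}-1/8>1/2$, all answers are legal and no correct output occurs within $R$ rounds. By averaging, this holds for some fixed target. □

A polynomial time learner has $Q=(mn)^{O(1)}$. For $m\ge\sqrt n$ and unrestricted degree, Theorem 3 gives $\Omega(mn^{1/6}/\log^{2/3}(mn))$ rounds. Together with Theorem 1, it also determines the degrees for which the speed-up is possible.

**Corollary 2:** Let $m=n$ and $d=d(n)$. Unordered targets of degree at most $d$ are learnable in polynomial time and $m\log^{O(1)}n$ expected rounds if and only if $d\le\log^{O(1)}n$.

## 5. Conclusion

For the ordered class of [9], we have determined the number of rounds within a factor $O(\log^3(mn))$, for every number of queries per round. For unordered trees, we have shown that a polynomial time learner can be forced to spend polynomially many rounds per target tree. Table 1 collects the bounds.

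**Table 1** Rounds of *Equivalence* and *Restricted Subset* queries for infinite $\Lambda$. Upper bounds are in expectation.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Ordered, $p$ queries per round | $O((m+mn/p)\log^3(mn))$ | $\Omega(m+mn/p)$ |
| Unordered, degree at most $d\le\min\{m,\sqrt n\}$, polynomial time | $O(md\log^3(mn))$ | $\Omega(md^{1/3}/\log^{2/3}(mn))$ |
| Unordered, $m\ge\sqrt n$, polynomial time | $O(m\sqrt n)$, by Lemmas 3, 4 and [7] | $\Omega(mn^{1/6}/\log^{2/3}(mn))$ |

Three questions remain. We do not know whether $O(m)$ rounds of polynomial size suffice for ordered targets, or whether a deterministic polynomial time learner can match Theorem 1. For unordered targets with $m=n$, the best exponent of $n$ in the number of rounds per target tree lies between $1/6$ and $1/2$, and we have not determined it.

## References

[1] T.R. Amoth, P. Cull, and P. Tadepalli, "On exact learning of unordered tree patterns," Mach. Learn., vol.44, pp.211–243, 2001.

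[2] D. Angluin, "Queries and concept learning," Mach. Learn., vol.2, pp.319–342, 1988.

[3] H. Arimura, H. Ishizaka, and T. Shinohara, "Learning unions of tree patterns using queries," Theor. Comput. Sci., vol.185, pp.47–62, 1997.

[4] H. Arimura, H. Sakamoto, and S. Arikawa, "Efficient learning of semi-structured data from queries," Proc. ALT-2001, LNAI 2225, pp.315–331, 2001.

[5] J.L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe, "An optimal parallel algorithm for learning DFA," J. Univers. Comput. Sci., vol.2, pp.97–112, 1996.

[6] N.H. Bshouty, "Exact learning of formulas in parallel," Mach. Learn., vol.26, pp.25–41, 1997.

[7] R.M. Karp, E. Upfal, and A. Wigderson, "The complexity of parallel search," J. Comput. Syst. Sci., vol.36, pp.225–253, 1988.

[8] W. Maass and G. Turán, "Lower bound methods and separation results for on-line learning models," Mach. Learn., vol.9, pp.107–145, 1992.

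[9] S. Matsumoto, T. Shoudai, T. Uchida, T. Miyahara, and Y. Suzuki, "Learning of finite unions of tree patterns with internal structured variables from queries," IEICE Trans. Inf. & Syst., vol.E91-D, no.2, pp.222–230, 2008.

[10] T. Shoudai, T. Uchida, and T. Miyahara, "Polynomial time algorithms for finding unordered tree patterns with internal variables," Proc. FCT-2001, LNCS 2138, pp.335–346, 2001.
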